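# The Rate-Distortion Function of Layered Product Gaussian Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the compression of an arbitrary memoryless source with finite variance, under mean squared error, using many layers of Gaussian codebooks and successive minimum Euclidean distance encoding. The components of each codeword are independent, and their means and variances may depend arbitrarily on the earlier layers. We determine the exact first-order limit of such codes under mild growth conditions, which in particular keep the number of layers sublinear in the blocklength. The limit is the value of an optimal stopping problem, in which one observes a single source symbol in white Gaussian noise and pays for the information obtained. The ensemble converse holds for every decoder and allows entropy coding. At any finite set of rates, the limit is attained simultaneously by fixed-rate codes that use a header of vanishing rate and do not depend on the source distribution. Thus every finite-variance source is successively refinable with respect to this limit. The limit is within half a bit of Shannon's rate-distortion function. At any nontrivial distortion level, the two coincide if and only if the source is Gaussian or two-valued. For a non-Gaussian source whose log-density has bounded derivatives of orders two to four, the limit exceeds the Shannon lower bound by $\Theta(D^3)$ as the distortion $D$ vanishes, whereas single-layer codes exceed it by $\Omega(D^2)$.

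## I. Introduction

In successive refinement [1], [2], a source sequence is described by a series of messages, and each additional message improves the reproduction. A simple way to build such a code is to draw a Gaussian codebook for each layer and to send the index of the codeword closest to the source sequence.

For one layer, Lapidoth [3] showed that this method needs the rate $\frac12\log\frac{\sigma^2}{D}$ to reach distortion $D$, whatever the distribution of a source with power $\sigma^2$. Zhou, Tan and Motani [4] derived the refined asymptotics. Bai, Wu and Zhou [5] added a second codebook, centered at the codeword selected from the first. They showed that the Gaussian rate region is then achievable for arbitrary sources under moment conditions. They also found that tuning the codeword powers matters, and asked whether superposition can improve on a single codebook.

These results use the Gaussian rate-distortion function as the benchmark, and it can exceed the rate-distortion function of the actual source by an arbitrary amount. However, the construction in [5] has a freedom that a single codebook lacks: the center and the power of a codebook can depend on what has already been described. This raises a first-order question. If that freedom is fully used, how well can Gaussian codebooks with successive minimum distance encoding compress a non-Gaussian source? We answer this question for codebooks with independent components.

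### A. Main Contributions

Let $V_t$ be the posterior variance of a source symbol $X$ given $\xi_t=tX+B_t$, where $B$ is a Brownian motion. We show that the rate-distortion function of admissible layered Gaussian codes (Definitions 1 and 2) is

$$R_{\rm G}(D)=\inf\Big\{\tfrac12\mathsf E\int_0^\tau V_t\,dt:\ \tau\text{ is a bounded stopping time},\ \mathsf E[V_\tau]\le D\Big\}.$$

We first prove an ensemble converse (Theorem 1). The means, variances and size of each codebook may depend on all earlier codebooks and indices. The decoder is arbitrary, and the indices may be entropy coded.

We then prove that $R_{\rm G}$ is attained at any finite set of rates by one sequence of fixed-rate codes, for all finite-variance sources at once (Theorem 2). The codes adapt to the source through a header of $o(n)$ nats. For every non-Gaussian source, this strictly improves the first-order performance in [3], [5], under the expected distortion criterion.

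Finally, we compare $R_{\rm G}$ with Shannon's limit. We identify all sources for which there is no loss (Theorem 3). For smooth densities, we find the exact high-resolution gap to the Shannon lower bound and show that layering improves its order (Theorem 4).

### B. Other Related Works

The closest results concern a single layer. Kontoyiannis and Zamir [6] showed that entropy coding the index of a Gaussian codebook with large variance comes within half a bit of the rate-distortion function, as dithered lattice quantization does [7]. Kipnis and Reeves [8] showed that a random spherical code acts as an additive Gaussian noise channel for subsequent estimation. In our formula, such a channel corresponds to a deterministic $\tau$. The exponential tilting that describes the selected codeword is standard [9].

Many-layer greedy schemes that attain the Gaussian benchmark appear in [10]–[12]. Centering each step with a denoiser is the idea behind compression with Gaussian diffusion [13] and denoising diffusion codebooks [14]. Our code combines that idea with a stopping rule for each component. Relative to Shannon's limit, successive refinement can fail for continuous sources [15], although the loss is at most half a bit [16].

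The posterior process given $\xi_t$ is Eldan's stochastic localization [17], in the form given in [18]. Optimal stopping of this process with a cost per unit time is studied in [19]. Morris and Strack [20] showed that stopping can produce any distribution of posteriors with the correct mean when there are two states, and that this fails with more states. We use the two-state idea in Theorem 3.

### C. Organization of the Rest of the Paper

Section II defines the codes and the stopping problem. Section III states the results, and Sections IV–VII prove them. Section VIII concludes. The supporting lemmas are proved in the Appendix.

## II. Problem Formulation

### Notation

Logarithms are natural, $[M]=\{1,\dots,M\}$, and $d(x^n,y^n)=\frac1n\|x^n-y^n\|^2$. Relative entropy is $\mathsf D(\cdot\|\cdot)$ and differential entropy is $h(\cdot)$. We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$.

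### A. Layered Gaussian Codes

The source $X^n$ is i.i.d. with distribution $P_X$ on $\mathbb R$ and variance $\sigma^2\in(0,\infty)$. Its Shannon rate-distortion function is $R(D)$.

**Definition 1.** Let $b\ge1$. An $(n,L,b)$-layered Gaussian code with $K$ decoders operates as follows.

- The terminals share a random variable $\Omega_0$ independent of $X^n$. The encoder sends a header $S_0\in[M_0]$, which is a function of $X^n$. The initial history is $H_0=(\Omega_0,S_0)$.
- In layer $\ell\in[L]$, a size $M_\ell$, a center $c_\ell\in\mathbb R^n$ and a variance vector $v_\ell\in(\{0\}\cup[1/b,b])^n$ are chosen as measurable functions of $H_{\ell-1}$. We require $\mathsf E\|c_\ell\|^2\le nb^2$. If $v_\ell=0$, the layer is void and $M_\ell=1$.
- Codewords $Y_\ell^n(j)$, $j\in[M_\ell]$, are drawn independently from $\mathcal N(c_\ell,\operatorname{diag}v_\ell)$ by shifting and scaling fresh shared standard Gaussian vectors. The encoder sends
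$$S_\ell=\arg\min_{j\in[M_\ell]}d(X^n,Y_\ell^n(j)).$$
The history $H_\ell$ consists of $H_{\ell-1}$, this codebook and $S_\ell$.
- For fixed $L_1\le\dots\le L_K\le L$, decoder $k$ outputs an arbitrary measurable function $\hat X_k^n$ of $H_{L_k}$.

Let $\Omega$ denote all the shared randomness. Expectations average over both $X^n$ and $\Omega$. Decoder $k$ has *fixed rate* $R_k$ if $\sum_{\ell=0}^{L_k}\log M_\ell\le nR_k$ always. Its *entropy rate* is $\frac1nH(S_0,\dots,S_{L_k}\mid\Omega)$, which is at most any such $R_k$.

**Definition 2.** A sequence of $(n,L,b)$-codes, with $L$ and $b$ depending on $n$, is *admissible* if, for some constant $C$,

$$\log M_0=o(n),\qquad \sum_{\ell=1}^L\log M_\ell\le Cn\ \text{ always},\qquad L\log\log(nb)=o(n).$$

The i.i.d. Gaussian scheme of [5] is admissible. It has $L=2$, $c_1=0$, $c_2=Y_1^n(S_1)$ and constant variances. Codes with $O(n/\log n)$ layers of polynomial size and polynomial $b$ are also admissible.

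### B. Definitions of Fundamental Limits

Let $X\sim P_X$, a standard Brownian motion $B$, and a uniform variable $U$ on $[0,1]$ be independent. Put $\xi_t=tX+B_t$ and $Z_t=(t,\xi_t)$. Stopping times refer to the filtration $\mathcal F_t$ generated by $U$ and $(\xi_u)_{u\le t}$. For $z=(t,\xi)$ with $t>0$, or $z=(0,0)$, define the probability measure

$$\mu_z(dx)\propto e^{\xi x-tx^2/2}P_X(dx).$$

Let $m_t$ and $V_t$ be the mean and variance of $\mu_{Z_t}$.

We use the following standard facts from filtering theory [21]. For a finite stopping time $\tau$, the conditional law of $X$ given $\mathcal F_\tau$ is $\mu_{Z_\tau}$. The process $m_t$ is a continuous $L^2$-bounded martingale, and $V_t$ is continuous. The information density is

$$\imath_t:=\log\frac{d\mu_{Z_t}}{dP_X}(X)=\int_0^t(X-m_u)\,dB_u+\frac12\int_0^t(X-m_u)^2du.\tag{1}$$

For a bounded stopping time $\tau$, define

$$\rho(\tau):=\mathsf E[\imath_\tau]=\frac12\mathsf E\int_0^\tau V_t\,dt,\qquad \Delta(\tau):=\mathsf E[V_\tau]=\mathsf E[(X-m_\tau)^2].$$

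The functional $\Delta$ is nonincreasing in $\tau$. Linear estimation gives $\Delta(t)\le\sigma^2/(1+t\sigma^2)$.

**Definition 3.** For $D>0$, $\lambda\ge0$ and $R>0$, with infima over bounded stopping times,

$$R_{\rm G}(D):=\inf_{\tau:\Delta(\tau)\le D}\rho(\tau),\qquad \Phi(\lambda):=\inf_\tau\{\rho(\tau)+\lambda\Delta(\tau)\},$$

and $D_{\rm G}(R):=\inf\{D>0:R_{\rm G}(D)\le R\}$. The functions $R_{\rm A}$, $\Phi_{\rm A}$ and $D_{\rm A}$ are defined in the same way with $\tau$ restricted to functions of $U$.

Thus $R_{\rm A}$ describes additive Gaussian test channels with optimal estimation and time sharing. Since $I(X;m_\tau)\le\rho(\tau)$, we have $R_{\rm G}\ge R$. Randomization through $U$ makes $R_{\rm G}$ convex. It is therefore strictly decreasing on $(0,\sigma^2]$, and

$$R_{\rm G}(D)=\sup_{\lambda\ge0}\{\Phi(\lambda)-\lambda D\}.\tag{2}$$

The same statements hold for $R_{\rm A}$ and $\Phi_{\rm A}$.

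## III. Main Results

### A. The Coding Theorem

**Theorem 1.** Consider a finite-variance source and a decoder in an admissible sequence of layered Gaussian codes. If the limit superior of its entropy rate is at most $R$, then

$$\liminf_{n\to\infty}\mathsf E[d(X^n,\hat X^n)]\ge D_{\rm G}(R).$$

If the decoder uses only one layer, the bound holds with $D_{\rm A}(R)$.

Section IV contains the proof. Its main step shows that the entire history of the code is within relative entropy $o(n)$ of an experiment that only observes individual components in Gaussian noise. The condition on $L$ enters there. A layer with two codewords that differ in one component is a threshold test, and our comparison does not cover a linear number of such layers.

**Theorem 2.** Fix $0<R_1<\dots<R_K$. There is an admissible sequence of layered Gaussian codes with fixed rates $R_1,\dots,R_K$, not depending on $P_X$, such that for every finite-variance source and every $k\in[K]$,

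$$\lim_{n\to\infty}\mathsf E[d(X^n,\hat X_k^n)]=D_{\rm G}(R_k).$$

Section V contains the proof. We make three remarks.

First, the two theorems determine the whole $K$-level rate-distortion region of admissible codes. There is no tradeoff among the decoders. Neither entropy coding nor prior knowledge of $P_X$ enlarges the region.

Second, the code has a simple form. Each codebook is centered at an approximation of the current posterior mean. Its variance is a small constant on the components that have not yet been stopped, and zero on the others.

Third, the stopping problem extends reverse water-filling. The quadratic variation of $m_t$ is $\int_0^tV_u^2du$, so

$$\rho(\tau)+\lambda\Delta(\tau)=\lambda\sigma^2+\mathsf E\int_0^\tau V_t\big(\tfrac12-\lambda V_t\big)dt.$$

For a Gaussian source, $V_t$ decreases deterministically, and one stops at the water level $1/(2\lambda)$. For other sources, $V_t$ can rise again, so it may pay to continue below that level.

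### B. Comparison with the Shannon Limit

**Theorem 3.** For a finite-variance source and any $D\in(0,\sigma^2)$, the following claims hold.

1. We have
$$R(D)\le R_{\rm G}(D)\le R_{\rm A}(D)\le\min\Big\{\tfrac12\log\tfrac{\sigma^2}{D},\ R(D)+\tfrac12\log2\Big\}.$$
Moreover, $R_{\rm A}(D)<\frac12\log\frac{\sigma^2}{D}$ unless $X$ is Gaussian.
2. $R_{\rm G}(D)=R(D)$ if and only if $X$ is Gaussian or takes exactly two values.

Section VI contains the proof. The bounds on $R_{\rm A}$ are classical [7], [16] and are included for comparison. By Claim 2, Gaussian codebooks with minimum distance encoding are Shannon optimal for every binary source, however biased.

### C. High-Resolution Asymptotics

Let $R_{\rm SLB}(D)=h(X)-\frac12\log(2\pi eD)$ be the Shannon lower bound.

**Theorem 4.** Suppose $X$ has finite variance and density $e^{\psi}$, where $\psi\in C^4(\mathbb R)$ and $\psi''$, $\psi'''$, $\psi''''$ are bounded. As $D\to0$,

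$$R_{\rm G}(D)=R_{\rm SLB}(D)+\frac{D^3}{12}\mathsf E[\psi'''(X)^2]+O(D^{7/2}),\tag{3}$$

$$R_{\rm A}(D)=R_{\rm SLB}(D)+\frac{D^2}{4}\operatorname{Var}[\psi''(X)]+O(D^{5/2}).\tag{4}$$

Section VII contains the proof. Both coefficients are positive unless $X$ is Gaussian.

For example, let $X$ be the sum of a nonconstant bounded variable and an independent nondegenerate Gaussian variable. The assumptions hold, and $R(D)=R_{\rm SLB}(D)$ for small $D$. The rate loss of the schemes in [3], [5] is then a positive constant. Any admissible single-layer code loses $\Omega(D^2)$, even with entropy coding and optimal decoding. The optimal layered code loses $\Theta(D^3)$.

## IV. Proof of the Ensemble Converse (Theorem 1)

### A. Preliminaries

Fix $x^n$ and $q=\mathcal N(c,\operatorname{diag}v)$. For $s\ge0$, define

$$\Lambda_s(y^n):=-\frac s2\|x^n-y^n\|^2-\log\int e^{-\frac s2\|x^n-u^n\|^2}q(du^n),\qquad q_s:=e^{\Lambda_s}q.$$

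Put $a_i=sv_i/(1+sv_i)$. Under $q_s$, the components are independent and

$$Y_i\sim\mathcal N\big(c_i+a_i(x_i-c_i),\,(1-a_i)v_i\big).\tag{5}$$

Consequently,

$$\kappa(s):=\mathsf D(q_s\|q)=\frac12\sum_i\Big[-\log(1-a_i)-a_i+sa_i(1-a_i)(x_i-c_i)^2\Big].\tag{6}$$

**Lemma 1.** We have $0\le s\kappa'(s)\le2\kappa(s)$. If $Y_*^n$ is the nearest to $x^n$ among $M$ independent samples from $q$, then, with $\kappa=\kappa(s)$,

$$\Pr\{\Lambda_s(Y_*^n)<\kappa-2\sqrt\kappa\}\le\exp\Big\{-\frac M2e^{-\kappa-2\sqrt\kappa}\Big\}.$$

We also need an exponential form of the stopping problem. For $\lambda>0$ and $\eta\in(0,1)$, let

$$g_\eta(z):=\sup_{y\in\mathbb R}\int\Big(\frac{d\mu_z}{dP_X}(x)\Big)^{-\eta}e^{-\eta\lambda(x-y)^2}\mu_z(dx)\in(0,1].$$

**Lemma 2.** As $\eta\downarrow0$,

$$\sup_\tau\mathsf E[g_\eta(Z_\tau)]\le1-\eta\Phi(\lambda)+o(\eta),$$

where the supremum is over almost surely finite stopping times. For the supremum over deterministic times, the bound holds with $\Phi_{\rm A}$.

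Lemmas 1 and 2 are proved in Appendices A and B.

### B. Comparison with Gaussian Observations

Discard the layers that the decoder does not use. We attach to each remaining layer a label $\Theta_\ell\in\mathbb Z\cup\{*\}$ that specifies a tilt. Let $\pi(\theta)=\frac14(1+|\theta|)^{-2}$ for $\theta\in\mathbb Z$, and give the remaining mass, which exceeds $\frac14$, to $*$.

Consider one layer, condition on $X^n$ and the past, and write $r=\log M_\ell$. A label $\theta$ specifies the tilt $s(\theta)=\exp\{\theta/(2\sqrt r)\}$ if $r\ge16$ and $\theta\in\mathbb Z$. In all other cases $s(\theta)=0$.

If $r<16$, set $\Theta_\ell=*$. Otherwise $v_\ell\ne0$, so $\kappa(s)$ increases from $0$ to $\infty$. Let $\theta$ be the largest integer with $\kappa(s(\theta))\le r-3\sqrt r$. By the derivative bound in Lemma 1,

$$\kappa(s(\theta))\ge e^{-1/\sqrt r}(r-3\sqrt r)\ge\max\{1,\ r-4\sqrt r\}.\tag{7}$$

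Set $\Theta_\ell=\theta$ if $\Lambda_{s(\theta)}(Y_\ell^n(S_\ell))\ge r-6\sqrt r$, and $\Theta_\ell=*$ otherwise. By Lemma 1, the second case has probability at most $\exp\{-e^{\sqrt r}/2\}$.

Let $W_\ell:=\Lambda_{s(\Theta_\ell)}(Y_\ell^n(S_\ell))$. Since $\Lambda_0=0$, for every value of $r$ we obtain

$$\mathsf E[\log M_\ell-W_\ell\mid X^n,H_{\ell-1}]\le6\sqrt r+1.\tag{8}$$

We next bound the cost of the label. For a nonvoid layer, (6) gives

$$\tfrac12\big(\log(1+s/b)-1\big)\le\kappa(s)\le\tfrac{s^2}2\big(nb^2+b\|X^n-c_\ell\|^2\big).$$

Together with $1\le\kappa(s(\theta))\le r$, this implies

$$|\theta|\le2\sqrt r\,\big(2r+1+\log(nb^2+b\|X^n-c_\ell\|^2)\big).$$

Also, $\mathsf E\|X^n-c_\ell\|^2\le2n\mathsf E[X^2]+2nb^2$. By Jensen's inequality, there is a constant $C'$ depending only on $\mathsf E[X^2]$ such that, for $n\ge16$,

$$\mathsf E\Big[\log\frac1{\pi(\Theta_\ell)}\Big]\le C'\Big(\mathsf E\sqrt{\log M_\ell}+\log\log(nb)\Big).\tag{9}$$

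Admissibility gives $\sum_\ell\sqrt{\log M_\ell}\le\sqrt{CLn}=o(n)$. Hence the bounds (8) and (9) both sum to $o(n)$ over the layers.

Let $\mathcal T=(H_L,\Theta_1,\dots,\Theta_L)$, and let $P$ be the law of $(X^n,\mathcal T)$. Define a second law $Q$ as follows. The pair $(X^n,\Omega_0)$ has its original law, and the header is uniform and independent of this pair. In each layer:

- the parameters $(M_\ell,c_\ell,v_\ell)$ are the same functions of the history as under $P$;
- $\Theta_\ell\sim\pi$ and a uniform $S_\ell\in[M_\ell]$ are drawn independently;
- codeword $S_\ell$ is drawn from $q_{s(\Theta_\ell)}$, and the other codewords are drawn independently from $q$.

Under $P$, the header, indices and labels are functions of the other variables. Therefore, $P$-almost surely,

$$\frac{dP}{dQ}=M_0\prod_{\ell=1}^L\frac{M_\ell\,e^{-W_\ell}}{\pi(\Theta_\ell)}.$$

The entropy of the labels is at most the sum of the left sides of (9). We conclude that

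$$\mathsf D(P\|Q)=o(n),\qquad I_P(X^n;\mathcal T)\le H(S_0,\dots,S_L\mid\Omega)+o(n).\tag{10}$$

### C. Single-Letterization

Under $Q$, only codeword $S_\ell$ depends on $X^n$ given the past. By (5), its $i$-th component reveals

$$s\big(Y_i-(1-a_i)c_i\big)=u_iX_i+\sqrt{u_i}\,G_i,\qquad u_i:=sa_i,\tag{11}$$

where the $G_i$ are independent standard Gaussian variables. When $u_i=0$, the component carries no information.

Let $z_{i,\ell}$ be the pair formed by the sum of the $u_i$ and the sum of the observations (11) over the first $\ell$ layers. By Bayes' rule, the posterior of $X^n$ under $Q$ after layer $\ell$ is $\prod_i\mu_{z_{i,\ell}}$. Given the past and $\Theta_\ell$, the states therefore move independently, with transition operators $\Pi_{u_i}$, where

$$\Pi_uf(t,\xi):=\int\mathsf E\big[f(t+u,\ \xi+ux+\sqrt u\,G)\big]\mu_{(t,\xi)}(dx).$$

This is the transition semigroup of $Z_t$.

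Define $f_0=g_\eta$ and $f_{j+1}=\sup_u\Pi_uf_j$, with the supremum over rational $u\ge0$. By Fatou's lemma and induction, each $f_j$ is lower semicontinuous on $\{t>0\}$, and $\Pi_uf_j(z)$ is lower semicontinuous in $u>0$. Hence $\Pi_uf_j\le f_{j+1}$ for all real $u\ge0$. It follows that $\mathsf E_Q\prod_if_{L-\ell}(z_{i,\ell})$ is nonincreasing in $\ell$. Thus

$$\mathsf E_Q\prod_{i=1}^ng_\eta(z_{i,L})\le f_L(0,0)^n\le\Big(\sup_\tau\mathsf E[g_\eta(Z_\tau)]\Big)^n.\tag{12}$$

For the last inequality, run $Z_t$ for $L$ consecutive periods. For the length of each period, take the first rational in a fixed enumeration that attains the relevant supremum within $\epsilon$. The total length is a stopping time with $\mathsf E[g_\eta(Z_\tau)]\ge f_L(0,0)-L\epsilon$. Now let $\epsilon\downarrow0$. If $L=1$, this stopping time is deterministic.

### D. Final Steps

We may assume that the expected distortion is finite. Define

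$$\Gamma:=\sum_{i=1}^n\Big[\log\frac{d\mu_{z_{i,L}}}{dP_X}(X_i)+\lambda(X_i-\hat X_i)^2\Big].$$

The relative entropy between the true posterior and $\prod_i\mu_{z_{i,L}}$ is nonnegative, so

$$\mathsf E_P[\Gamma]\le I_P(X^n;\mathcal T)+n\lambda\,\mathsf E[d(X^n,\hat X^n)].\tag{13}$$

On the other hand, $\mathsf E_Q[e^{-\eta\Gamma}\mid\mathcal T]\le\prod_ig_\eta(z_{i,L})$. The Donsker–Varadhan inequality and (12) give

$$\eta\,\mathsf E_P[\Gamma]\ge-n\log\sup_\tau\mathsf E[g_\eta(Z_\tau)]-\mathsf D(P\|Q).\tag{14}$$

Combine (10), (13) and (14). Let $n\to\infty$, and then let $\eta\downarrow0$ using Lemma 2. This yields

$$R+\lambda\liminf_{n\to\infty}\mathsf E[d(X^n,\hat X^n)]\ge\Phi(\lambda)\quad\text{for all }\lambda>0.$$

The theorem follows from (2). When $L=1$, the same argument applies with $\Phi_{\rm A}$. ∎

## V. Proof of Achievability (Theorem 2)

### A. Preliminaries

Nearly optimal stopping times can be nested. The following lemma is proved in Appendix C.

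**Lemma 3.** Given $D_1\ge\dots\ge D_K>0$ and $\epsilon>0$, there are bounded stopping times $\tau_1\le\dots\le\tau_K$ with $\Delta(\tau_k)\le D_k$ and $\rho(\tau_k)\le R_{\rm G}(D_k)+\epsilon$.

We now discretize time. A *design* consists of a step $\delta\in(0,\frac12]$, an integer $N$, and the following functions of $(\omega,\zeta_1,\dots,\zeta_j)\in[0,1]\times\mathbb R^j$ for $0\le j\le N$:

- a real center $\bar c_j$;
- stop flags $e_{k,j}\in\{0,1\}$ for $k\in[K]$, with $e_{k,N}=1$.

Set $N_0=0$ and $N_k=\min\{j\ge N_{k-1}:e_{k,j}=1\}$. To evaluate a design, take $\zeta_j=\xi_{j\delta}-\xi_{(j-1)\delta}$, and let $\omega$ be uniform and independent of $X$ and these increments. Its rates and distortions are

$$\bar R_k:=\frac12\mathsf E\sum_{j<N_k}\Big[-\log(1-\delta)-\delta+\delta(1-\delta)(X-\bar c_j)^2\Big],\qquad \bar D_k:=\mathsf E[(X-\bar c_{N_k})^2].\tag{15}$$

Call a design *rational* if $\delta$ is rational and all its functions take rational values that are constant on the cells of a finite grid with rational endpoints. The rational designs form a countable family that does not depend on $P_X$.

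We claim that, for every $P_X$ and $\epsilon>0$, some rational design satisfies

$$\bar R_k<R_k,\qquad \bar D_k<D_{\rm G}(R_k)+2\epsilon,\qquad k\in[K].\tag{16}$$

Put $D_k=D_{\rm G}(R_k)+\epsilon$, so that $R_{\rm G}(D_k)<R_k$. Lemma 3 gives nested stopping times, bounded by some $T$, with $\rho(\tau_k)<R_k$ and $\Delta(\tau_k)\le D_k$.

Let $N=\lceil T/\delta\rceil$. The Brownian bridges of $\xi$ between grid points are independent of $X$ and the increments. Encode these bridges and $U$ in $\omega$. Then $\bar c_j=m_{j\delta}$ and $e_{k,j}=1\{\tau_k\le j\delta\}$ define a design with $N_k=\lceil\tau_k/\delta\rceil$. In particular, $\bar D_k\le\Delta(\tau_k)$.

As $\delta\to0$, the terms $-\log(1-\delta)-\delta$ contribute $O(\delta)$ to (15). The remaining sum converges to $\rho(\tau_k)$, because $t\mapsto m_t$ is continuous in $L^2$. Fix a sufficiently small rational $\delta$. Approximating the centers in $L^2$ and the flags in probability by rational step functions proves (16).

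### B. The Code for a Given Design

Fix a rational design, and let $\Omega_0=(\omega_1,\dots,\omega_n)$ be i.i.d. uniform. Each component $i$ keeps a record consisting of $\omega_i$ and the increments assigned to it so far. The layers are indexed by $(k,j)$, with $k\in[K]$ and $0\le j<N$, in lexicographic order.

Component $i$ is *active* in layer $(k,j)$ if its record contains exactly $j$ increments and $e_{k,j}=0$ on that record. An active component has center $\bar c_j$, evaluated on its record, and variance $\delta/(1-\delta)$. The other components have center and variance zero.

If $Y^n$ is the selected codeword, each active component appends the increment

$$\zeta_{j+1}=Y_i-(1-\delta)\bar c_j.$$

After layer $(k,N-1)$, decoder $k$ outputs $\bar c_{N_k}$ in each component.

Number the layers by $\ell$. Let $P_\ell$ be the law of $X^n$, $\Omega_0$ and the first $\ell$ selected codewords. Let $Q_\ell$ be the corresponding law when each selected codeword is instead drawn from $q_1$. For $s=1$, an active component has $a_i=\delta$. By (11), under $Q_\ell$ the source symbols with their records are i.i.d. and follow the law used in (15).

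The selected codeword has density at most $M_\ell$ with respect to $q$. Write $W_\ell$ for the value of $\Lambda_1$ at this codeword. Then

$$\log\frac{dP_\ell}{dQ_\ell}\le\sum_{\ell'\le\ell}(\log M_{\ell'}-W_{\ell'}).\tag{17}$$

We choose the sizes inductively so that, for every $\epsilon'>0$, the right side of (17) exceeds $n\epsilon'$ with vanishing $P_\ell$-probability.

Suppose this holds after $\ell$ layers. For any event $E$,

$$P_\ell(E)\le e^{n\epsilon'}Q_\ell(E)+o(1).$$

By Hoeffding's inequality, the empirical average of any bounded function of a source symbol and its record converges in $P_\ell$-probability to its $Q_\ell$-mean. The same is true, also in $L^1$, for functions bounded by a multiple of $1+x^2$. To see this, truncate to $|x|\le A$ and note that $X^n$ has the same law under both measures.

Let $\kappa_{\ell+1}$ denote $\kappa(1)$ for the next layer. By (6), $\kappa_{\ell+1}/n$ is such an empirical average, so it converges in probability to a constant $\bar\kappa_{\ell+1}$. We can therefore choose a deterministic power of two $M_{\ell+1}$ such that

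$$\log M_{\ell+1}=n\bar\kappa_{\ell+1}+o(n),\qquad \log M_{\ell+1}-\kappa_{\ell+1}-2\sqrt{\kappa_{\ell+1}}\to\infty\ \text{ in probability}.$$

If the layer happens to be void, nothing is sent, and (17) remains valid with this nominal size. By Lemma 1, $W_{\ell+1}\ge\kappa_{\ell+1}-2\sqrt{\kappa_{\ell+1}}$ with probability tending to one. This completes the induction.

The constants $\bar\kappa_\ell$ of the layers available to decoder $k$ sum to $\bar R_k$. Its distortion is an empirical average of the kind just considered. Hence its rate tends to $\bar R_k$ and its expected distortion tends to $\bar D_k$.

### C. Removing the Dependence on the Source

At blocklength $n$, a *candidate* consists of:

- one of the first $n$ rational designs in a fixed enumeration, with $N\le\sqrt n$, $\delta\ge1/n$ and $|\bar c_j|\le n$;
- sizes that are powers of two, whose logarithms sum to at most $nR_k-n^{2/3}$ over the layers of decoder $k$, for each $k$.

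There are at most $n(1+2nR_K)^{K\sqrt n}$ candidates. The header specifies one that minimizes $\sum_k\mathsf E[d(X^n,\hat X_k^n)\mid X^n]$. This expectation is over the shared randomness only, so the rule does not involve $P_X$.

The header costs $O(\sqrt n\log n)$ nats. Pad each of the $K$ stages with void layers to length $\lfloor\sqrt n\rfloor$. For large $n$, the resulting codes have fixed rates $R_k$, and they are admissible with $b=n$.

For a given source, the design in (16), with the sizes from Section V-B, is a candidate for all large $n$. Since $\epsilon$ is arbitrary,

$$\limsup_{n\to\infty}\sum_k\mathsf E[d(X^n,\hat X_k^n)]\le\sum_kD_{\rm G}(R_k).$$

By Theorem 1, the limit inferior of the $k$-th term is at least $D_{\rm G}(R_k)$. Thus each term converges to its bound. ∎

## VI. Proof of the Comparison with the Shannon Limit (Theorem 3)

### A. Proof of Claim 1

Only the upper bounds on $R_{\rm A}$ remain to be shown. Choose $t$ with $\Delta(t)=D$. Then $1+t\sigma^2\le\sigma^2/D$, and so $tD\le1$. The Gaussian maximum entropy bound gives

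$$\rho(t)=I(X;\xi_t)\le\tfrac12\log(1+t\sigma^2)\le\tfrac12\log\tfrac{\sigma^2}D.$$

The first inequality is strict unless $\xi_t$, and hence $X$, is Gaussian.

Next, let $Y$ be any reproduction with $\mathsf E(X-Y)^2\le D$, with $(X,Y)$ independent of $B$. Then

$$I(X;\xi_t)\le I(X;Y)+I(X;\xi_t\mid Y)\le I(X;Y)+\tfrac12\log(1+tD).$$

Taking the infimum over $Y$ proves the claim.

### B. Sufficiency in Claim 2

The Gaussian case follows from Claim 1. Suppose $X\in\{x_0,x_1\}$, and let $p_0=\Pr\{X=x_1\}$. Define

$$F(p)=\mathsf D(\mathrm{Bern}(p)\|\mathrm{Bern}(p_0))+\lambda p(1-p)(x_1-x_0)^2.$$

Describing a test channel by its posterior probabilities shows that $\inf_D\{R(D)+\lambda D\}$ is the lower convex envelope of $F$ at $p_0$. Since $F$ is continuous, this value is approached by laws with mean $p_0$ supported on two points $0<p'<p_0<p''<1$.

The process $\mu_{Z_t}(\{x_1\})$ is a bounded continuous martingale that converges to $0$ or $1$. Its exit time $\tau$ from $(p',p'')$ produces exactly such a two-point law. Use $\tau\wedge T$ and let $T\to\infty$. Bounded convergence gives $\Phi(\lambda)=\inf_D\{R(D)+\lambda D\}$ for every $\lambda$. By (2), $R_{\rm G}=R$.

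### C. Necessity in Claim 2

We use Csiszár's dual representation [22]; see also [23, Theorem 1]. For $D\in(0,\sigma^2)$, there are $\lambda>0$ and $\alpha:\mathbb R\to(0,1]$ such that

$$R(D)=-\mathsf E[\log\alpha(X)]-\lambda D,$$

and such that, for every $y$, the measure

$$\nu_y(dx):=\frac{e^{-\lambda(x-y)^2}}{\alpha(x)}P_X(dx)$$

has total mass $\beta(y)\le1$. The function $e^{\lambda y^2}\beta(y)$ is a two-sided Laplace transform that is finite everywhere. Hence $\beta$ is real analytic.

Suppose that $X$ is not two-valued and that $R_{\rm G}(D)=R(D)$. Take bounded stopping times $\tau_j$ with $\Delta(\tau_j)\le D$ and $\rho(\tau_j)\to R(D)$. Then

$$0\le\mathsf E\big[\mathsf D(\mu_{Z_{\tau_j}}\|\nu_{m_{\tau_j}})\big]=\rho(\tau_j)-R(D)+\lambda(\Delta(\tau_j)-D)\le\rho(\tau_j)-R(D)\to0.$$

Pinsker's inequality gives $\mathsf D(\mu\|\nu_y)\ge-\log\beta(y)+\frac12\|\mu-\nu_y/\beta(y)\|_1^2$. After passing to a subsequence, we have almost surely

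$$\beta(m_{\tau_j})\to1,\qquad\|\mu_{Z_{\tau_j}}-\nu_{m_{\tau_j}}\|_1\to0.\tag{18}$$

Fix an outcome for which (18) holds and $\sup_t|m_t|<\infty$. Every subsequence has a further subsequence along which $m_{\tau_j}$ converges to some $y$ and

$$\log\frac{d\mu_{Z_{\tau_j}}}{dP_X}(x)\to-\lambda(x-y)^2-\log\alpha(x)\quad\text{for }P_X\text{-almost every }x.$$

The left side is a polynomial of degree at most two, with $x^2$-coefficient $-\tau_j/2$. Every set of full $P_X$-measure contains three points, so the coefficients converge. Thus $\log\alpha$ agrees $P_X$-almost everywhere with a unique polynomial of degree at most two. This polynomial and $\lambda$ determine the limit of $\tau_j$, which therefore depends on neither the outcome nor the subsequence.

It follows that $\tau_j\to t_*$ almost surely for a finite constant $t_*$. Fatou's lemma gives $\Delta(t_*)\le D<\sigma^2$, so $t_*>0$. By (18), $\beta(m_{t_*})=1$ almost surely.

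Now $m_{t_*}$ is a continuous, strictly increasing function of $\xi_{t_*}$, which has a positive density. Hence $\beta=1$ on an interval, and by analyticity everywhere. Uniqueness of Laplace transforms gives

$$\frac{P_X(dx)}{\alpha(x)}=\sqrt{\lambda/\pi}\,dx.$$

Since $\log\alpha$ is a polynomial of degree at most two, $X$ is Gaussian. ∎

## VII. Proof of the High-Resolution Asymptotics (Theorem 4)

### A. Preliminaries

For a state $z=(t,\xi)$, let $m$ and $V$ be the mean and variance of $\mu_z$. Put $J(z):=\mathsf D(\mu_z\|\mathcal N(m,V))$ and $C_2:=\sup|\psi''|$. The following lemma is proved in Appendix D.

**Lemma 4.** Every state satisfies $V\ge1/(2(t+C_2))$. As $t\to\infty$, uniformly in $\xi$,

$$\frac1V=t-\psi''(m)+O(t^{-1}),\qquad J(z)=\frac{\psi'''(m)^2}{12t^3}+O(t^{-7/2}).$$

Let $w=D/V-1$, and define

$$F_D(z):=J(z)+\frac12\Big(\frac VD-1-\log\frac VD\Big).$$

The second term equals $w^2/4+O(|w|^3)$ near $w=0$, and it increases as $w$ moves away from zero. Since $\rho(\tau)=h(X)-\mathsf E[h(\mu_{Z_\tau})]$, every bounded stopping time satisfies

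$$\rho(\tau)+\frac{\Delta(\tau)-D}{2D}=R_{\rm SLB}(D)+\mathsf E[F_D(Z_\tau)].\tag{19}$$

For small $D$, Lemma 4 gives two cases, uniformly in $\xi$.

- *Case (i): $|tD-1|>\sqrt D$.* For large $t$, we have $w=tD-1+O(D)$. For bounded $t$, $w$ is close to $-1$. Hence $|w|\ge\sqrt D/2$, and $F_D(z)\ge c_0D$ for a constant $c_0>0$.
- *Case (ii): $|tD-1|\le\sqrt D$.* Here
$$J(z)=\frac{D^3}{12}\psi'''(m)^2+O(D^{7/2}),\qquad w=tD-1-D\psi''(m)+O(D^2).\tag{20}$$

### B. Proof of (3)

Since $\psi'''$ is bounded, in both cases

$$F_D(z)\ge\frac{D^3}{12}\psi'''(m)^2-O(D^{7/2}).$$

If $\Delta(\tau)\le D$, then $\mathsf E|m_\tau-X|\le\sqrt D$. The function $(\psi''')^2$ is Lipschitz, so (19) gives the lower bound in (3).

For the upper bound, let $\tau$ be the first time at which $V_t=D$. It is bounded by Lemma 4. At this time $w=0$, so Case (ii) applies and $F_D=J$. Equations (19) and (20) give the matching bound.

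### C. Proof of (4)

For stopping times that depend only on $U$, (19) gives

$$R_{\rm A}(D)\ge R_{\rm SLB}(D)+\inf_t\mathsf E[F_D(Z_t)].$$

Times in Case (i) contribute at least $c_0D$. In Case (ii), we have $w=O(\sqrt D)$ and $\mathsf E(m_t-X)^2=O(D)$. By (20),

$$\operatorname{Var}[w]=D^2\operatorname{Var}[\psi''(X)]+O(D^{5/2}).$$

The lower bound follows from $\mathsf E[F_D(Z_t)]\ge\frac14(1-O(\sqrt D))\operatorname{Var}[w]$.

For the upper bound, choose $t$ with $\Delta(t)=D$, that is, $\mathsf E[1/(1+w)]=1$. By Lemma 4, $t=1/D+O(1)$, so $w=O(D)$. Expanding $1/(1+w)$ gives $\mathsf E[w]=O(D^2)$. Hence $\mathsf E[F_D(Z_t)]=\frac14\operatorname{Var}[w]+O(D^3)$, which proves (4). ∎

## VIII. Conclusion

For finite-variance memoryless sources, we determined the first-order limit of admissible layered product Gaussian codebooks with successive minimum distance encoding. The limit is given by an optimal stopping problem. It can be attained at several rates simultaneously, without knowledge of the source distribution. At nontrivial distortion levels, it meets Shannon's limit only for Gaussian and two-valued sources.

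Three questions remain open here. The first is whether correlated codeword components can do better, since the posterior in Section IV-C would no longer be a product measure. The second is the largest possible value of $R_{\rm G}(D)-R(D)$, which we have only bounded by half a bit. The third is the second-order behavior of the optimal codes, in the spirit of [4], [5].

## Appendix

### A. Proof of Lemma 1

By (5), (6) and the inequality $-\log(1-a)-a\ge a^2/2$,

$$\operatorname{Var}_{q_s}[\Lambda_s]=\sum_i\Big[\frac{a_i^2}2+sa_i(1-a_i)^2(x_i-c_i)^2\Big]\le2\kappa(s).$$

Differentiating within the exponential family gives $s\kappa'(s)=\operatorname{Var}_{q_s}[\Lambda_s]$. This proves the first claim.

The second claim is trivial if $\kappa=0$. Otherwise, Chebyshev's inequality shows that $\{|\Lambda_s-\kappa|\le2\sqrt\kappa\}$ has $q_s$-probability at least $\frac12$. Its $q$-probability is therefore at least $\frac12e^{-\kappa-2\sqrt\kappa}$. The nearest codeword maximizes $\Lambda_s$, so the event in the lemma requires all $M$ samples to miss this set. ∎

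### B. Proof of Lemma 2

The supremum defining $g_\eta$ can be restricted to rational $y$. It therefore suffices to bound $\mathsf E\exp\{-\eta\imath_\tau-\eta\lambda(X-Y)^2\}$ uniformly over $\tau$ and $\mathcal F_\tau$-measurable $Y$. Fix $T,A>0$, and set

$$\gamma:=\imath_{\tau\wedge T}+\lambda\min\{(X-Y)^2,4A^2\}\,1\{\tau\le T\}.$$

By (1), $e^{-\imath_t}$ is a positive local martingale in the filtration enlarged by $X$. Hence $e^{-\eta\imath_t}$ is a supermartingale in that filtration. Optional stopping gives

$$\mathsf E\exp\{-\eta\imath_\tau-\eta\lambda(X-Y)^2\}\le\mathsf E[e^{-\eta\gamma}]=1-\eta\mathsf E[\gamma]+\mathsf E[\chi(\eta\gamma)],\tag{21}$$

where $\chi(u)=e^{-u}-1+u$.

At time $\tau\wedge T$, consider the estimator that equals $Y$ clipped to $[-A,A]$ on $\{\tau\le T\}$, and equals $m_T$ otherwise. Its mean squared error is at least $\Delta(\tau\wedge T)$. It is also at most

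$$\mathsf E\big[\min\{(X-Y)^2,4A^2\}1\{\tau\le T\}\big]+4\mathsf E[X^21\{|X|>A\}]+1/T.$$

Therefore

$$\mathsf E[\gamma]\ge\Phi(\lambda)-4\lambda\mathsf E[X^21\{|X|>A\}]-\lambda/T.\tag{22}$$

Next, $-\gamma_-\le\gamma\le\gamma_+$, where $\gamma_-=\sup_t(-\imath_t)$ and $\gamma_+=\sup_{t\le T}\imath_t+4\lambda A^2$. These variables do not depend on $(\tau,Y)$. The supermartingale maximal inequality gives $\Pr\{\gamma_->u\}\le e^{-u}$. Equation (1) and Doob's inequality show that $\gamma_+$ is integrable. By dominated convergence,

$$\mathsf E[\chi(\eta\gamma)]\le\mathsf E[\chi(\eta\gamma_+)]+\mathsf E[\chi(-\eta\gamma_-)]=o(\eta).$$

Substitute this bound and (22) into (21). Let $\eta\downarrow0$, and then let $T,A\to\infty$. If $\tau$ is deterministic, so is $\tau\wedge T$, and (22) holds with $\Phi_{\rm A}$. ∎

### C. Proof of Lemma 3

We use the lattice argument of monotone comparative statics [24]. Fix $\epsilon_0>0$ and an integer $N$, and let $\lambda_j=j\epsilon_0$. For $j\in[N]$, choose a bounded stopping time $T_j$ within $\epsilon_0/N$ of the infimum defining $\Phi(\lambda_j)$.

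For $i<j$, replace $(T_i,T_j)$ by $(T_i\wedge T_j,T_i\vee T_j)$. This preserves both $\rho(T_i)+\rho(T_j)$ and $\Delta(T_i)+\Delta(T_j)$, and it does not increase $\Delta(T_j)$. Hence it does not increase

$$\sum_j\big[\rho(T_j)+\lambda_j\Delta(T_j)-\Phi(\lambda_j)\big].$$

A fixed finite sequence of such replacements sorts the stopping times. All summands are nonnegative, so each is then at most $\epsilon_0$. Add $T_0=0$, which is optimal for $\lambda_0=0$.

Let $U'$ be a fresh uniform variable, obtained by splitting the binary digits of $U$ at the outset. For $\theta\in[j,j+1]$, set $T_\theta=T_{j+1}$ if $U'<\theta-j$, and $T_\theta=T_j$ otherwise. This family is nested. Since $\Phi$ is $\sigma^2$-Lipschitz, (2) gives

$$\rho(T_\theta)\le\Phi(\lambda_j)-\lambda_j\Delta(T_\theta)+\epsilon_0(1+\sigma^2)\le R_{\rm G}(\Delta(T_\theta))+\epsilon_0(1+\sigma^2).$$

The distortion $\Delta(T_\theta)$ decreases continuously from $\sigma^2$ to $\Delta(T_N)\le(\Phi(\lambda_N)+\epsilon_0)/\lambda_N$. This bound vanishes as $N\to\infty$, because $\Phi(\lambda)\le t\sigma^2/2+\lambda/t$ for every $t>0$.

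Take $\epsilon_0=\epsilon/(1+\sigma^2)$ and $N$ large. Let $\tau_k$ be the first member of the family with distortion $\min\{D_k,\sigma^2\}$. ∎

### D. Proof of Lemma 4

The density $p$ of $\mu_z$ satisfies $(\log p)''\ge-(t+C_2)$. Integrating the resulting quadratic lower bound around any point gives $\sup p\le\sqrt{(t+C_2)/(2\pi)}$. Hence

$$V\ge\frac1{12(\sup p)^2}\ge\frac1{2(t+C_2)}.$$

For large $t$, let $x_*$ be the unique mode of $p$. Put $\tilde t=t-\psi''(x_*)$ and $\varepsilon=\psi'''(x_*)\tilde t^{-3/2}$. Under $\mu_z$, the variable $\sqrt{\tilde t}\,(X-x_*)$ has a density $f\propto\phi e^{r}$, where $\phi$ is the standard Gaussian density. By Taylor's theorem, uniformly in $\xi$,

$$|r(u)|\le C_2u^2/\tilde t,\qquad r(u)=O(|u|^3t^{-3/2}),\qquad r(u)=\varepsilon u^3/6+O(u^4t^{-2}).$$

Use $|e^r-1-r|\le r^2e^{|r|}$ and normalize. This gives

$$f/\phi=1+\varepsilon u^3/6+O(t^{-2})\quad\text{in }L^3(\phi).$$

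Thus $f$ has mean $\varepsilon/2+O(t^{-2})$ and variance $1+O(t^{-2})$. It follows that $m=x_*+O(t^{-2})$ and $1/V=\tilde t+O(t^{-1})$, which proves the first expansion.

For $a\ge-1$, we have $|(1+a)\log(1+a)-a-a^2/2|\le|a|^3$. Since $\int u^6\phi(u)\,du=15$,

$$\mathsf D(f\|\phi)=\tfrac{15}{72}\varepsilon^2+O(t^{-7/2}).$$

The Gaussian law with the same mean and variance as $f$ has relative entropy $\varepsilon^2/8+O(t^{-7/2})$ with respect to $\phi$. Subtracting gives $J(z)=\varepsilon^2/12+O(t^{-7/2})$, which proves the second expansion. ∎
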